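# Tight Iteration Bounds for Linear-Constraint Loops with Symbolic Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the following problem: given a single-path loop described by linear constraints whose constant terms are symbolic, how many iterations can it perform, in the worst case over all initial states and nondeterministic choices? We show that over the rationals or reals the answer always has a closed form. It is tight up to a factor that depends only on the coefficients of the variables, for all values of the symbolic constants at once. The closed form is a minimum of finitely many sums, whose terms are a logarithm and roots of ratios of piecewise-linear functions. Using a recent result on uniform boundedness of runs, we compute it in exponential time. When the constraints bound the state and the constants are polynomials in one parameter, the exponent of that parameter can be found in polynomial time. Over the integers, we obtain a computable tight closed form for loops whose update is affine with integer coefficients. A known undecidability result excludes such an algorithm for general integer loops.

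## 1 Introduction

A ranking function proves that a loop terminates, and often it also bounds the number of iterations. This second use is the basis of much work on cost analysis [Albert et al., 2011; Alias et al., 2010] and loop parallelization [Feautrier, 1992]. In both areas the state space is typically a polyhedron that depends on symbolic constants, such as array sizes, and the bound should be an expression in these constants.

For linear and lexicographic-linear ranking functions, Ben-Amram and Genaim [2014] gave complete synthesis algorithms. Completeness means that a function is found whenever one exists. It says nothing about the quality of the resulting bound. Consider the loop

$$\textit{while } (0\le x\le N)\ \textit{do } x'\ge x+e,\ x'\ge 2x-d \tag{1}$$

where $x'$ is the value after an iteration, $e>0$ and $N,d\ge0$. The ranking function $N-x$ gives about $N/e$ iterations. However, the longest run advances by $e$ only until it passes $d$, and from then on $x-d$ doubles. Its length, plus one, is of the order of

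$$\min\{\,1+N/e,\ \ 1+d/e+\log(1+N/e)\,\}.$$

Similarly, for $e>0$ and $N,K\ge 0$, the loop

$$\textit{while } (0\le x\le N,\ -K\le y\le K)\ \textit{do } x'=x+y,\ y'\ge y+e \tag{2}$$

has the order $1+\min\{K/e,\sqrt{N/e}\}$, while the ranking function $K-y$ reveals only $K/e$.

Ben-Amram and Genaim [2014, Section 5.4] proved a piecewise-linear bound for single-path loops that have one of their lexicographic ranking functions. They left open how to get the best bounds out of the counting method of Alias et al. [2010]. Behind this lies a question that does not refer to any method: what *is* the worst-case number of iterations, as a function of the symbolic constants, and can it be computed?

We answer this question, up to a constant factor, for all single-path linear-constraint loops over the rationals or reals. Write the loop as $Ax+A'x'\le b$, with $n$ variables, and regard all of $b$ as symbolic. Let $L(b)$ be the supremum of the lengths of its runs, over all initial states. Our main result (Theorem 4.6) is that

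$$L(b)+1=\Theta\left(\min_{\lambda:\ g_\lambda(b)>0}\left[1+\log\Big(1+\frac{f_{\lambda,0}(b)}{g_\lambda(b)}\Big)+\sum_{j=1}^{n}\Big(\frac{f_{\lambda,j}(b)}{g_\lambda(b)}\Big)^{1/j}\right]\right). \tag{3}$$

Here $\lambda$ ranges over a finite set, each $f_{\lambda,j}$ and $g_\lambda$ is non-negative and is a maximum of finitely many linear forms, and an empty minimum is $\infty$. The constants in $\Theta$ depend on $A$ and $A'$ only. The loop may be nondeterministic, and we assume neither that it has a ranking function nor that its state space is bounded.

Thus Loops (1) and (2) already display every kind of term that can occur. There are no iterated or squared logarithms, no irrational exponents, and no products of a root and a logarithm. The expression (3) can be computed in exponential time. This last claim uses a decidability result of Zhao et al. [2026], while (3) itself does not.

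Each sum in (3) comes from a certificate that we call a *ladder*. Its validity is proved by averaging a run with shifted copies of itself, which yields a slightly shorter run that moves more slowly. The harder part is to show that the best ladder is tight. For this we split $b$ into parts of different orders of magnitude and process them from the largest down. The process ends either with a good ladder or with a long run.

We derive two further results. If the constraints bound the state and $b$ is a polynomial in one parameter $N$, then the exponent of $N$ in $L$ is computable in polynomial time (Theorem 5.1). Over the integers, a variant of (3) is tight for loops whose update is affine with integer coefficients (Theorem 6.3).

Section 2 gives definitions and background. Section 3 introduces ladders and proves the upper bound, and Section 4 proves the matching lower bound. Section 5 treats the PTIME case and Section 6 treats integer loops. Section 7 discusses related work, and Section 8 concludes.

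## 2 Preliminaries

This section recalls some facts on polyhedra, defines the loops and the quantity that we study, and introduces the sets of constraints and the subspaces used in the proofs. Norms and distances refer to the maximum norm. Logarithms have base 2, and $\mathbf 1$ is the all-ones vector.

### 2.1 Polyhedra

We use three standard facts; see Schrijver [1986].

**(P1)** [Hoffman, 1952] For every matrix $M$ there is a constant $C$ such that, if $Mz\le d$ is solvable and $\varepsilon\ge0$, then every $z$ with $Mz\le d+\varepsilon\mathbf 1$ is within $C\varepsilon$ of a solution.

**(P2)** [Cook et al., 1986] For every rational matrix $M$ there is a constant $C$ such that, if $Mz\le d$ has an integer solution, then every real solution is within $C$ of an integer solution.

**(P3)** A solvable system $Mz\le d$ with integer data has a solution whose norm is at most the largest absolute value of a subdeterminant of $(M\ d)$.

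### 2.2 Loops with Symbolic Constants

A *single-path linear-constraint loop* (*SLC* loop) over $n\ge1$ variables is a system $Ax+A'x'\le b$ of $m$ inequalities, called *rows*. It includes both the guard and the update. The matrices are rational, and by scaling rows we assume that they are integer. The vector $b\in\mathbb R^m$ is symbolic. If the right-hand sides are affine functions of other symbolic constants, as in Loops (1) and (2), one substitutes these functions for $b$.

We describe a transition by its source $x$ and its *displacement* $v=x'-x$. Let

$$r(x,v)=(A+A')x+A'v,\qquad \mathcal Q_b=\{(x,v)\mid r(x,v)\le b\}.$$

For a sequence $x$, let $\Delta x(t)=x(t+1)-x(t)$. A *run of length $T$* is a sequence $x(0),\dots,x(T)$ with $(x(t),\Delta x(t))\in\mathcal Q_b$ for $0\le t<T$.

**Definition 2.1.** $L(b)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of the runs of $\mathcal Q_b$.

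For rational $b$, it makes no difference whether runs are rational or real, since the runs of a given length form a rational polyhedron. Note that $L(b)=\infty$ means that run lengths are unbounded, which may happen for a terminating loop. The following result is used only for computing our bounds.

**THEOREM 2.2** [Zhao et al., 2026]. *Given rational $A$, $A'$ and $b$, deciding whether $L(b)<\infty$ is coNP-complete.*

We build runs from their differences. The *Newton sequence* of vectors $y_0,y_1,\dots$ is $p(t)=\sum_{j=0}^t\binom tj y_j$. It satisfies

$$\Delta p(t)=\sum_{j=0}^t\binom tj y_{j+1},\qquad r(p(t),\Delta p(t))=\sum_{j=0}^t\binom tj r(y_j,y_{j+1}). \tag{4}$$

### 2.3 Rigid Pairs and Closed Sets of Rows

For a set $I$ of rows, $z_I$ is the restriction of $z\in\mathbb R^m$ to $I$. For a linear subspace $V\subseteq\mathbb R^n$, define

$$
\begin{aligned}
D(I,V)&=\{x\mid r(x,v)_I=0\text{ for some }v\in V\},\\
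\|b\|_{I,V}&=\min\{\|(b-r(x,v))_I\|\mid x\in\mathbb R^n,\ v\in V\},\\
g_V(b)&=\min\{\varepsilon\ge0\mid r(x,v)\le b+\varepsilon\mathbf 1\text{ for some }x\in\mathbb R^n,\ v\in V\}.
\end{aligned}
$$

The subspace $D(I,V)$ is *monotone*: it grows when $I$ shrinks or $V$ grows. The function $\|\cdot\|_{I,V}$ is a seminorm. We have $g_V(b)>0$ exactly when $\mathcal Q_b$ has no transition with displacement in $V$. For rational $V$, LP duality expresses each of $\|b\|_{I,V}$ and $g_V(b)$ as a maximum of finitely many rational linear forms in $b$.

Iterating $D(I,\cdot)$ from $\mathbb R^n$ gives a decreasing sequence of subspaces, which is constant after $n$ steps. We denote its limit by $W(I)$. It satisfies $W(I)=D(I,W(I))$, and it contains every $V$ with $V\subseteq D(I,V)$. Hence any pair $(y_0,y_1)$ with $y_1\in W(I)$ can be continued by vectors $y_2,y_3,\ldots\in W(I)$ such that $r(y_j,y_{j+1})_I=0$ for all $j\ge1$. By (4), the Newton sequence $p$ of this continuation satisfies

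$$\Delta p(t)\in W(I)\quad\text{and}\quad r(p(t),\Delta p(t))_I=r(y_0,y_1)_I\quad\text{for all }t. \tag{5}$$

**Definition 2.3.** A pair $(I,V)$ is *rigid* if $v\in V$ and $r(x,v)_I\le0$ imply $r(x,v)_I=0$.

**Definition 2.4.** A *homogeneous $I$-run* is a sequence $h$ with $r(h(t),\Delta h(t))_I\le0$ at every step. A row $i\in I$ is *free in $I$* if there are arbitrarily long homogeneous $I$-runs in which row $i$ has value at most $-1$ at every step. The *core* of $I$ consists of its rows that are not free. We call $I$ *closed* if it equals its core.

**LEMMA 2.5.** *Let $J$ be closed. Then $(J,W(J))$ is rigid. Moreover, there is $T_0$ such that every homogeneous $J$-run $h$ of length $T$ satisfies $r(h(t),\Delta h(t))_J=0$ and $\Delta h(t)\in W(J)$ for $T_0\le t<T-T_0$.*

*Proof.* A pair violating rigidity would, by (5) and scaling, make some row free.

Suppose that a row is negative at step $t_0$ of $h$, with at least $S$ steps on either side. Then $\sum_{a=0}^{S-1}h(t_0-a+t)$, for $0\le t\le S$, is a homogeneous $J$-run in which this row is negative at every step. Since no row is free, this is impossible for some fixed $S$. Thus all rows of $J$ vanish for $S\le t<T-S$.

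If they vanish at steps $t,\dots,t+n-1$, then the differences $y_j=\Delta^jh(t)$ satisfy $r(y_j,y_{j+1})_J=0$ for $j<n$. Hence $h(t)\in W(J)$. Applying this to $t$ and $t+1$ proves the claim with $T_0=S+n$. ∎

**LEMMA 2.6.** *Let $J$ be the core of $I$. Then $J$ is closed. Moreover, there is $C$ such that for every $T\ge1$ there is a sequence $h(0),\dots,h(T)$, of norm at most $C^T$, which satisfies at every step*

$$r(h,\Delta h)_J=0,\qquad r(h,\Delta h)_{I\setminus J}\le-\mathbf 1,\qquad \Delta h\in W(J).$$

*Proof.* Adding up runs for the individual free rows gives homogeneous $I$-runs, of any length, in which all rows of $I\setminus J$ are at most $-1$. Adding a large multiple of such a run to a homogeneous $J$-run gives a homogeneous $I$-run, without increasing any row of $J$. So a row that is free in $J$ would be free in $I$, and $J$ is closed.

Now take such an $I$-run of length $T+2T_0$, with $T_0$ from Lemma 2.5. It solves a system with $O(T)$ unknowns whose rows have bounded Euclidean norm. By (P3) and Hadamard's inequality, we may assume that its norm is at most $C^T$. Delete $T_0$ steps at each end and apply Lemma 2.5. ∎

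## 3 Ladders Yield Upper Bounds

In this section we define our certificates and show that each of them bounds $L(b)$. Section 3.1 gives the definition and Section 3.2 the proof.

### 3.1 Ladders

**Definition 3.1.** A *ladder* $\lambda$ of height $k$, where $1\le k\le n$, is a chain of sets of rows $J\supseteq I_k\supseteq\dots\supseteq I_1$ such that $J$ is closed and each pair $(I_j,V_j)$ is rigid. Here:

- $V_k$ is the limit of the increasing sequence obtained by iterating $D(I_k,\cdot)$ from $W(J)$; and
- $V_{j-1}=D(I_j,V_j)$ for $j=k,\dots,1$.

We say that $\lambda$ *ends in* $V_0$, and write $g_\lambda=g_{V_0}$. For $\eta>0$ let

$$U_\lambda(b,\eta)=1+\log\Big(1+\frac{\|b\|_{J,W(J)}}{\eta}\Big)+\sum_{j=1}^k\Big(\frac{\|b\|_{I_j,V_j}}{\eta}\Big)^{1/j}.$$

Finally, let

$$F(b)=\min\{U_\lambda(b,g_\lambda(b))\mid \lambda\text{ is a ladder and }g_\lambda(b)>0\},$$

where $\min\emptyset=\infty$.

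This is the expression (3). Note that $W(J)\subseteq V_k=V_{k-1}\subseteq\dots\subseteq V_0$, and that all these subspaces are rational. Changing $\eta$ by a constant factor changes $U_\lambda$ by at most a constant factor.

Intuitively, $g_\lambda(b)$ measures how far every displacement must stay from $V_0$. The ladder shows that a long run can be slowed down until its displacements are closer to $V_0$ than that.

**EXAMPLE 3.2.** The rows of Loop (1) are $-x\le0$, $x\le N$, $-v\le-e$ and $x-v\le d$. Number them 1 to 4. We use two ladders of height 1. In both, all subspaces are $\{0\}$ and $g_\lambda=e$.

The ladder $J=I_1=\{1,2\}$ has both seminorms equal to $N/2$, and gives $O(1+N/e)$. The ladder $J=\{1,2,4\}$, $I_1=\{1,4\}$ has seminorms $\max(N,d)/2$ and $d/2$, and gives $O(1+d/e+\log(1+N/e))$.

For Loop (2), let $I_1$ consist of the two rows of $x'=x+y$, and let $J=I_2$ contain in addition the two bounds on $x$. Then $V_2=V_1=\{0\}$, and $V_0$ is the $x$-axis. We get $g_\lambda=e$, $\|b\|_{I_1,V_1}=0$ and $\|b\|_{I_2,V_2}=N/2$, hence the bound $O(1+\sqrt{N/e})$.

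### 3.2 Slowing Down a Run

The first lemma provides an initial estimate on the displacements. The second improves an estimate at the cost of shortening the run.

**LEMMA 3.3.** *Let $J$ be closed, with $T_0$ as in Lemma 2.5. There is $C$ such that, for every $b$ and every run $x$ of $\mathcal Q_b$ of length $T$,*

$$\operatorname{dist}(\Delta x(t),W(J))\le C\|b\|_{J,W(J)}\qquad(T_0\le t<T-T_0).$$

*Proof.* Let $\beta=\|b\|_{J,W(J)}$. Continue a pair attaining this minimum to a sequence $p$ as in (5). Then $y=x-p$ satisfies $r(y,\Delta y)_J\le\beta\mathbf 1$ at every step.

Apply (P1) to the $2T_0+1$ steps centered at $t$. On these steps, $y$ is within $O(\beta)$ of a homogeneous $J$-run. By Lemma 2.5, the middle displacement of that run is in $W(J)$. So is $\Delta p(t)$, and the claim follows. ∎

**LEMMA 3.4.** *For every rigid pair $(I,V)$ there is $C$ with the following property. Let $x$ be a run of $\mathcal Q_b$ of length $T$ whose displacements are within $\delta$ of $V$, and let $1\le H\le T$ be an integer. Then*

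$$y(t)=\frac1H\sum_{a=0}^{H-1}x(t+a)\qquad(0\le t\le T-H)$$

*is a run of $\mathcal Q_b$ whose displacements are within $C(\delta+\|b\|_{I,V})/H$ of $D(I,V)$.*

*Proof.* Each transition of $y$ is a convex combination of transitions of $x$, so $y$ is a run.

Let $(x^*,v^*)$ attain $\beta=\|b\|_{I,V}$. For $t<T$, the pair $(x(t)-x^*,\Delta x(t)-v^*)$ violates the constraints of the cone $\{(x,v)\mid r(x,v)_I\le0,\ v\in V\}$ by $O(\delta+\beta)$. By rigidity, the projection of this cone onto $x$ is $D(I,V)$. By (P1), $x(t)-x^*$ is therefore within $O(\delta+\beta)$ of $D(I,V)$. The claim follows from $\Delta y(t)=(x(t+H)-x(t))/H$. ∎

**LEMMA 3.5.** *For every ladder $\lambda$ there is $C$ with the following property, for all $b$ and $\eta>0$. If $x$ is a run of $\mathcal Q_b$ of length $T\ge C\,U_\lambda(b,\eta)$, then there is a run $y$ of length at least $T-C\,U_\lambda(b,\eta)$ whose displacements are within $\eta$ of $V_0$. Moreover, $\Delta y(t)=\sum_{a\ge0}w_a\,\Delta x(T_0+t+a)$ for weights $w_a\ge0$ that sum to 1 and do not depend on $t$.*

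*Proof.* Write $\beta=\|b\|_{J,W(J)}$ and $\beta_j=\|b\|_{I_j,V_j}$. Let $C_0\ge1$ serve for all uses of Lemmas 3.3 and 3.4. We transform the run in three steps.

*Step 1.* Delete $T_0$ steps at each end. The displacements are now within $C_0\beta$ of $W(J)\subseteq V_k$.

*Step 2.* Apply Lemma 3.4 $q$ times to $(I_k,V_k)$, with $H=\lceil2C_0\rceil$. Since $D(I_k,V_k)=V_k$, each application turns a distance $\delta$ from $V_k$ into at most $(\delta+\beta_k)/2$. The final distance is at most $2^{-q}C_0\beta+\beta_k$.

*Step 3.* Apply Lemma 3.4 to $(I_k,V_k),\dots,(I_1,V_1)$ in turn, with a common $H\ge C_0$. With $\theta=C_0/H$, the distance from $V_0$ becomes at most

$$2^{-q}C_0\beta+2\sum_{j=1}^k\theta^j\beta_j .$$

This is at most $\eta$ for some $q=O(1+\log(1+\beta/\eta))$ and $H=O(1+\sum_j(\beta_j/\eta)^{1/j})$. The run has lost $2T_0+q\lceil2C_0\rceil+kH=O(U_\lambda(b,\eta))$ steps. The weights are those of the composed averages. ∎

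**THEOREM 3.6.** *There is $C$, depending only on $A$ and $A'$, such that $L(b)+1\le C\,F(b)$ for all $b$.*

*Proof.* Let $g_\lambda(b)>0$, and put $\eta=g_\lambda(b)/(1+\|A'\|)$. A transition whose displacement is within $\eta$ of $V_0$ would give $g_\lambda(b)\le\|A'\|\eta<g_\lambda(b)$. So the run $y$ of Lemma 3.5 has no transition, and $L(b)=O(U_\lambda(b,g_\lambda(b)))$. There are finitely many ladders, so one constant serves for all. ∎

## 4 The Best Ladder Is Tight

In this section we prove that $F(b)=O(L(b)+1)$. We argue along a hypothetical sequence of counterexamples, as follows:

1. We split $b$ into parts of different orders of magnitude (Section 4.1).
2. We define a process, the *descent*, that handles these parts for a proposed run length $T$ (Section 4.2).
3. We show that a failed descent gives a ladder with bound $O(T)$, and that a successful descent gives runs of any length $o(T)$ (Section 4.3).

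### 4.1 Scales

In what follows, $b$, $T$ and the numbers $\omega_e$ are sequences indexed by $\nu$. We suppress the index, and asymptotic notation refers to $\nu\to\infty$.

**Definition 4.1.** A *scaled instance* consists of a sequence $T\to\infty$ and a decomposition

$$b=\omega_1u_1+\dots+\omega_su_s .$$

The vectors $u_e\in\mathbb R^m$ are fixed, and the *magnitudes* $\omega_e$ are positive sequences with $\omega_{e+1}=o(\omega_e)$. We also require that each of the sequences $\omega_eT^j/\omega_{e'}$, for $j\in\mathbb Z$, and $\log(\omega_e/\omega_{e+1})/T$ has a limit in $[0,\infty]$.

**LEMMA 4.2.** *Every sequence of pairs $(b,T)$ with $b\ne0$ and $T\to\infty$ has a subsequence that is a scaled instance. The $u_e$ can be chosen in any subspace that contains all the vectors $b$.*

*Proof.* Pass to a subsequence on which the Euclidean unit vector in the direction of $b$ converges to some $u_1$, and let $\omega_1=\langle b,u_1\rangle$. Eventually $\omega_1>0$. The remainder $b-\omega_1u_1$ is orthogonal to $u_1$ and has norm $o(\omega_1)$.

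If the remainder vanishes on a subsequence, stop. Otherwise repeat with the remainder, which can happen at most $m$ times. A diagonal argument provides the countably many limits. ∎

A *scale* is a sequence $\omega_eT^j$ with $j\in\mathbb Z$. We identify scales whose ratio has a finite positive limit. Each class is represented by one member, and by $\omega_e$ if it contains $\omega_e$. Scales are totally ordered by letting $\alpha\succ\alpha'$ when $\alpha'=o(\alpha)$.

The gap between $\omega_e$ and $\omega_{e+1}$ is *narrow* if $\log(\omega_e/\omega_{e+1})=o(T)$, and *wide* otherwise. The wide gaps divide the magnitudes into *blocks*. The *levels* of a block are the scales $\omega_eT^{-j}$, with $\omega_e$ in the block and $j\ge0$. They form a finite union of decreasing sequences, so in decreasing order they are well-ordered.

Since $T^j=2^{o(T)}$, all levels of a block are above those of later blocks. For a level $\gamma$, let $u(\gamma)=u_e$ if $\gamma=\omega_e$, and $u(\gamma)=0$ if $\gamma$ is not a magnitude.

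### 4.2 The Descent

The descent maintains a *state* $(I,V)$. Informally, $I$ consists of the rows that have not yet been given any slack, and $V$ consists of the displacements that are affordable at the current level. Initially $I$ contains all rows and $V=\{0\}$. The blocks are processed in decreasing order, each as follows.

1. *Enter the block.* Let $J$ be the core of $I$, and set $(I,V):=(J,W(J))$.
2. For each level $\gamma$ of the block, in decreasing order:
   - (a) Set $V:=D(I(\gamma T),V(\gamma T))$.
   - (b) Let $\mathcal P_\gamma=\{(x,v)\mid v\in V,\ r(x,v)_I\le u(\gamma)_I\}$. If $\mathcal P_\gamma$ is empty, *fail*.
   - (c) Remove from $I$ every row that is strict at some point of $\mathcal P_\gamma$.

Here, for a scale $\alpha$, the *state at $\alpha$*, written $(I(\alpha),V(\alpha))$, is the state after entering the current block and processing all of its levels $\gamma\succeq\alpha$.

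By part (i) of the next lemma, the state changes only finitely often, so it is well defined also after infinitely many levels. The descent does not depend on $\nu$. It can fail only at a magnitude, since otherwise $\mathcal P_\gamma$ contains the origin. If it never fails, we say that it *succeeds*.

**LEMMA 4.3.** *The following hold during the descent.*

1. *(i) $I$ only shrinks, $V$ only grows, and $V\subseteq D(I,V)$.*
2. *(ii) For every scale $\alpha$ whose state is defined, that state is rigid and $V(\alpha)=D(I(\alpha T),V(\alpha T))$.*
3. *(iii) Once $\omega_e$ has been processed, every state satisfies $\|u_e\|_{I,V}=0$.*

*Proof.* (i) We use induction. On entering a block, $V\subseteq D(I,V)\subseteq D(J,V)$, so $V\subseteq W(J)=D(J,W(J))$. In step (a), the old $V$ is $D$ applied to a state of the block that is no later than the state at $\gamma T$. By monotonicity, the new $V$ contains the old one and is contained in $D$ of the current state.

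(ii) The state $(J,W(J))$ is rigid by Lemma 2.5. Consider the state after a level $\gamma$. A relative interior point of $\mathcal P_\gamma$ satisfies the rows just removed strictly. If a pair violated rigidity, adding a small multiple of it to this point would stay in $\mathcal P_\gamma$ and make a remaining row strict. This contradicts step (c).

For a level $\alpha$, the equation is step (a). For any other $\alpha$, the space $V(\alpha)$ is either $W(J)$ or $V(\gamma)$ for a level $\gamma\succ\alpha$, so "$\subseteq$" follows by monotonicity. Conversely, the state at $\alpha T$ is either $(J,W(J))$ or the state at a level $\gamma\succeq\alpha T$. In the first case "$\supseteq$" is clear. In the second, $\gamma/T\succeq\alpha$ is a level, and $D(I(\gamma),V(\gamma))=V(\gamma/T)\subseteq V(\alpha)$.

(iii) Every point of $\mathcal P_{\omega_e}$ satisfies the remaining rows with equality. Now use (i). ∎

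### 4.3 A Ladder or a Long Run

**LEMMA 4.4.** *Let $\gamma$ be a level reached by the descent, and let $V_0$ be the subspace computed for it in step (a). There is a ladder $\lambda$ that ends in $V_0$ and satisfies $U_\lambda(b,\gamma)=O(T)$. If the descent fails at $\gamma$, then $g_\lambda(b)=\Omega(\gamma)$, and hence $F(b)=O(T)$.*

*Proof.* If $V_0=\mathbb R^n$, take $J=I_1=\emptyset$, for which $U_\lambda=1$.

Otherwise, let $J$ be the closed set of the current block, and let $(I_j,V_j)$ be the state at $\gamma T^j$, for $j\ge1$. By Lemma 4.3 these pairs are rigid, $V_{j-1}=D(I_j,V_j)$, and $V_0\supseteq V_1\supseteq\cdots$. Let $k\ge1$ be least with $V_k=V_{k-1}$. Since $\dim V_0<n$, we have $k\le n$.

Let $V'$ be the limit of iterating $D(I_k,\cdot)$ from $W(J)$. The space $V_k$ is a fixed point of this map that contains $W(J)$, so $V'\subseteq V_k$. Conversely, every subspace computed at a level $\succeq\gamma T^k$ of the block is obtained from an earlier one using a superset of $I_k$. By induction it lies in $V'$. Thus $V_k=V'$, and $J\supseteq I_k\supseteq\dots\supseteq I_1$ is a ladder ending in $V_0$.

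By Lemma 4.3(iii), the magnitudes $\omega_e\succeq\gamma T^j$ contribute nothing to $\|b\|_{I_j,V_j}$. This seminorm is therefore $o(\gamma T^j)$, and the $j$-th root in $U_\lambda(b,\gamma)$ is $O(T)$. Likewise $\|b\|_{J,W(J)}=O(\omega_a)$, where $\omega_a$ is the first magnitude of the block. The gaps within a block are narrow, so the logarithm in $U_\lambda(b,\gamma)$ is $o(T)$.

Finally, suppose that the descent fails at $\gamma=\omega_e$. Farkas' Lemma gives a row vector $\ell\ge0$, supported on the current $I$, such that $\ell\,r(x,v)=0$ for all $x$ and all $v\in V_0$, and $\ell u_e<0$. By Lemma 4.3(iii), $\ell u_{e'}=0$ for $e'<e$. Hence $-\ell b=\Omega(\gamma)$. The definition of $g_{V_0}$ gives $g_{V_0}(b)\ge-\ell b/(\ell\mathbf 1)$, which completes the proof. ∎

**LEMMA 4.5.** *Suppose that the descent succeeds, and let $S=o(T)$ be a sequence of positive integers. Then $\mathcal Q_b$ has a run of length $S$ for all large $\nu$.*

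*Proof.* We construct the run as a sum of finitely many terms.

*Terms for blocks.* Choose $\kappa>0$ such that eventually $\omega_e/\omega_{e+1}\ge2^{2\kappa T}$ for every wide gap. Consider a block with first magnitude $\omega_a$. Its term is $\mu h$, where $\mu=2^{\kappa T}\omega_a$ and $h$ is the sequence of length $S$ that Lemma 2.6 gives for the set $I$ held just before entering the block.

*Terms for levels.* Call a level *active* if it is a magnitude or if a row is removed at it. There are finitely many active levels. For each active $\gamma$, fix $(y_0,y_1)$ in the relative interior of $\mathcal P_\gamma$.

We continue this pair as follows. If the state at $\gamma T$ is $(J,W(J))$, then $y_1\in W(J)$. Otherwise it is the state at some level $\gamma_1\succeq\gamma T$. By step (a), there is $y_2\in V(\gamma_1)$ with $r(y_1,y_2)_{I(\gamma_1)}=0$, and we repeat the argument with $y_2$ and $\gamma_1$. The levels increase, so by well-ordering we reach $y_{q+1}\in W(J)$ after finitely many steps. From there we continue inside $W(J)$. Thus

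$$
\begin{aligned}
&r(y_j,y_{j+1})\text{ vanishes on }I(\gamma_j),\text{ where }\gamma_j\succeq\gamma T^j, &&\text{for }1\le j\le q,\\
&r(y_j,y_{j+1})\text{ vanishes on }J, &&\text{for }j>q.
\end{aligned}\tag{6}
$$

All these choices can be made by finitely many fixed linear maps, so $\|y_j\|\le C^{j+1}$ for a constant $C$. The term of $\gamma$ is $\gamma p_\gamma$, where $p_\gamma$ is the Newton sequence of $y_0,y_1,\dots$. On times up to $S$, each of the sequences $h$ and $p_\gamma$ has norm $2^{O(S)}=2^{o(T)}$.

*The slack.* Let $x$ be the sum of all terms. We show that $b-r(x(t),\Delta x(t))\ge0$ for $t<S$. A block contributes $-\mu\,r(h(t),\Delta h(t))$ to this vector. Since $b=\sum_\gamma\gamma\,u(\gamma)$, by (4) an active level contributes

$$\gamma\Big(u(\gamma)-r(y_0,y_1)-\sum_{j\ge1}\binom tj r(y_j,y_{j+1})\Big). \tag{7}$$

By Lemma 2.6 and (6), each term contributes exactly 0 to every row that is still in $I$ after the corresponding stage of the descent. So a row that is never removed has slack 0. For any other row $i$, we need only consider the term that removes it and the later terms. There are two cases.

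*Case 1: row $i$ is removed on entering a block.* The term of this block contributes at least $\mu=2^{\kappa T}\omega_a$. The later terms contribute at most $2^{o(T)}\omega_a=o(\mu)$ in absolute value.

*Case 2: row $i$ is removed at a level $\gamma^*$.* For $\gamma=\gamma^*$, the sum in (7) vanishes in row $i$, by (6). So this term contributes $c\gamma^*$, for a constant $c>0$.

Next consider a later level $\gamma$ of the same block. The part $\gamma(u(\gamma)-r(y_0,y_1))$ is $O(\gamma)=o(\gamma^*)$. By (6), the $j$-th summand in (7) can be nonzero in row $i$ only if $j\le q$ and $i\notin I(\gamma_j)$. In that case $\gamma T^j\preceq\gamma_j\preceq\gamma^*$, so its contribution is $O(\gamma S^j)=o(\gamma^*)$.

Finally, the later blocks and their levels contribute at most $2^{o(T)}2^{-\kappa T}\omega_z$ in absolute value, where $\omega_z$ is the last magnitude of the current block. This too is $o(\gamma^*)$.

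All estimates are uniform in $t<S$. So in both cases the slack of row $i$ is positive for large $\nu$. ∎

### 4.4 The Closed Form

**THEOREM 4.6.** *For all $A$ and $A'$ there are constants $c,C>0$ such that*

$$c\,F(b)\le L(b)+1\le C\,F(b)\qquad\text{for all }b\in\mathbb R^m .$$

*In particular, $L(b)=\infty$ if and only if $F(b)=\infty$. An explicit expression for $F$, of the form (3), can be computed in time exponential in the bit-size of $A$ and $A'$.*

*Proof.* The upper bound is Theorem 3.6. If the lower bound fails, there is a sequence of vectors $b$ with $L(b)<\infty$ and $F(b)>\nu^2(L(b)+1)$. These vectors are nonzero, since $L(0)=\infty$.

Let $S=L(b)+1$ and $T=\nu S$, and pass to a scaled instance by Lemma 4.2. If the descent fails, Lemma 4.4 gives $F(b)=O(T)$, contradicting $F(b)>\nu T$. If it succeeds, Lemma 4.5 gives a run of length $L(b)+1$, which is also impossible.

To compute $F$, enumerate the at most $n(n+2)^m$ chains of sets of rows. The subspaces of a chain are projections of the solution spaces of linear systems of polynomial size, and rigidity is tested by linear programming. A row $i$ is free in $J$ exactly when the loop with rows $J$, right-hand side $-1$ in row $i$ and $0$ elsewhere has unbounded run lengths. So Theorem 2.2 decides closedness in exponential time. The linear forms in the seminorms and in $g_\lambda$ are found by enumerating the vertices of the dual linear programs. ∎

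**Corollary 4.7.** *The vectors $b$ with $L(b)=\infty$ form a rational polyhedral cone. For integer vectors $b$ outside this cone, $L(b)=O(1+\|b\|)$.*

*Proof.* The cone is defined by $g_\lambda(b)\le0$ for all $\lambda$. On integer vectors, the positive values of each $g_\lambda$ are bounded away from zero. ∎

**EXAMPLE 4.8.** The root of degree $n$ in (3) is needed. Consider the loop with guard $0\le x_1\le N$ and update $x_i'=x_i+x_{i+1}$ for $i<n$, and $x_n'=x_n+1$. Along any run, $x_1$ is a polynomial in $t$ of degree $n$ with leading coefficient $1/n!$. Hence $L=\Theta(N^{1/n})$.

## 5 A Special Case in PTIME

The expression $F$ may be large. In this section we show that its rate of growth along a polynomial family can be found without constructing it. We say that the constraints *bound the state* if $r(x,v)\le0$ implies $x=0$. This is the case, for example, when the guard gives a lower and an upper bound for each variable.

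**THEOREM 5.1.** *Suppose that the constraints bound the state, and let $b(N)=\sum_{e=0}^dN^eu_e$ be given by the rational vectors $u_0,\dots,u_d$. As $N\to\infty$, the quantity $L(b(N))+1$ is eventually infinite, or $\Theta(N^{e/j})$ with $1\le e\le d$ and $1\le j\le n$, or $\Theta(\log N)$, or $\Theta(1)$. One can decide in polynomial time whether it is infinite, of polynomial order, or $O(\log N)$, and compute the exponent in the second case.*

*Proof.* Along $b(N)$, every seminorm and every $g_\lambda$ is eventually zero or $\Theta(N^e)$ for some $0\le e\le d$. So the list of possibilities follows from Theorem 4.6.

Let $\theta\ge1/(2n)$ be a rational number that is not one of the candidate exponents $e/j$. With $T=N^\theta$ and magnitudes $N^d,\dots,N,1$, we have a scaled instance with one block. If the descent fails, then $L=O(N^\theta)$ by Lemma 4.4 and Theorem 3.6. If it succeeds, then eventually $L\ge\lfloor N^\theta/\log N\rfloor$ by Lemma 4.5. It therefore suffices to run the descent for $\theta=1/(2n)$, for $\theta=d+1$, and for the midpoints between consecutive candidates.

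Each descent takes polynomial time. Since the constraints bound the state, the set of all rows is closed and its space $W$ is $\{0\}$. Levels below 1 cannot cause failure, and at most $(d+1)(2nd+1)$ other levels exist. Every subspace $V$ that arises is a projection of the solution space of a system with at most that many copies of the original rows. So it has a basis of polynomial bit-size, and steps (b) and (c) are linear programs of polynomial size. ∎

The last two cases cannot be separated in polynomial time unless P = NP. Indeed, add the rows $-N\le x_i\le N$ to an arbitrary loop. The result has $L=O(1)$ exactly when the original loop has bounded run lengths, which is coNP-hard by Theorem 2.2.

## 6 Integer Loops

Let $L_{\mathbb Z}(b)$ be the supremum of the lengths of integer runs. Clearly $L_{\mathbb Z}\le L$, so $F$ is an upper bound for every integer loop. In this section we obtain a tight bound for *integer affine loops*, which have the form

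$$\textit{while } (Gx\le d)\ \textit{do } x'=Mx+c .$$

Here $G$ and $M$ are integer matrices, and $d$ and $c$ are symbolic integer vectors. The update is written as pairs of opposite *update rows*, so $b=(d,c,-c)$.

We assume that no eigenvalue of $M$ is a root of unity other than 1. This is no restriction. Let $p$ be a common multiple of the orders of such eigenvalues, and merge $p$ iterations into one. The new loop has the same form, with matrix $M^p$ and right-hand sides that are linear in $d$ and $c$. Its value of $L_{\mathbb Z}$ is $\lfloor L_{\mathbb Z}/p\rfloor$.

**Definition 6.1.** A ladder *applies to $b$ over the integers* if $I_1$ contains the update rows and $\mathcal Q_b$ has no integer transition with displacement in $V_0$. Let $F_{\mathbb Z}(b)$ be the minimum of $U_\lambda(b,1+g_\lambda(b))$ over the ladders that apply to $b$, with $\min\emptyset=\infty$.

Whether a given ladder applies is a Presburger condition on $b$. Averaging destroys integrality, so we need the following consequence of Kronecker's theorem.

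**LEMMA 6.2.** *Let $M$ be a square integer matrix of dimension at most $n$, none of whose eigenvalues is a root of unity other than 1. There is $C$ such that, if $w$ is an integer vector, $\|w\|,\|M^Sw\|\le B$ and $S\ge C\log(2+B)$, then $M^n(M-1)^nw=0$.*

*Proof.* Otherwise the minimal polynomial of $w$ has an irreducible factor $f$, of some degree $e$, other than $z$ and $z-1$. Applying the complementary factor to $w$ gives an integer vector $w'$ with minimal polynomial $f$. There are finitely many possibilities for these factors, so $\|w'\|$ and $\|M^Sw'\|$ are $O(B)$.

By Kronecker's theorem, $f$ has a root $\zeta$ with $|\zeta|>1$. Decompose $w'$ into $e$ eigenvectors. Each has norm $O(B)$, and the one for $\zeta$ has norm $O(B|\zeta|^{-S})$. So every $e\times e$ minor of the matrix $(w',Mw',\dots,M^{e-1}w')$ is $O(B^e|\zeta|^{-S})$. One of these minors is a nonzero integer, which is impossible if $C$ is large enough. ∎

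**THEOREM 6.3.** *For every integer affine loop, with $M$ as assumed above, $L_{\mathbb Z}(b)+1=\Theta(F_{\mathbb Z}(b))$ uniformly over all integer $d$ and $c$. The constants depend only on $G$ and $M$, and an expression for $F_{\mathbb Z}$ is computable.*

*Proof.* Computability follows as in Theorem 4.6.

*Upper bound.* Let $\lambda$ apply to $b$. If $g_\lambda(b)\ge1$, the proof of Theorem 3.6 gives the bound. Otherwise, we show that an integer run $x$ of length $T\ge C\,U_\lambda(b,1)$, for a large constant $C$, has a displacement in $V_0$. This is a contradiction.

Since $J$ contains the update rows, $W=W(J)$ is invariant under $M$. Also $\Delta x(t+1)=M\Delta x(t)$. By Lemma 3.3, the image of $\Delta x(t)$ in the lattice $\mathbb Z^n/(\mathbb Z^n\cap W)$ has norm $O(\|b\|_{J,W})$ for $T_0\le t<T-T_0$. Apply Lemma 6.2 to the map induced on this lattice. It shows that, for $t\ge T_0+n$, the image of $\Delta x(t)$ is a polynomial in $t$ of degree less than $n$.

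Describe $V_0$ by finitely many equations $\varphi(v)=0$ with integer coefficients. Choose a constant $\eta>0$ such that $|\varphi(v)|<2^{-n}$, for each of them, whenever $v$ is within $\eta$ of $V_0$. Let $y$ be the run given by Lemma 3.5 for this $\eta$. For large $C$, its length is at least $2n$.

Since $W\subseteq V_0$, each $\pi(t)=\varphi(\Delta x(t))$ is an integer-valued polynomial of degree less than $n$ for $t\ge T_0+n$. Suppose that it is nonzero, of degree $e$. Then $\Delta^e\pi$ is a nonzero integer constant. For $t\ge n$, the sequence $\varphi(\Delta y(t))$ is a convex combination of shifts of $\pi$, so it has the same $e$-th difference. But that difference has absolute value less than $2^{e-n}<1$. Thus every $\pi$ is zero, and $\Delta x(T_0+n)\in V_0$.

*Lower bound.* Suppose that it fails. As in Theorem 4.6, we obtain sequences with $S=L_{\mathbb Z}(b)+1=o(T)$ and $T=o(F_{\mathbb Z}(b))$. Apply Lemma 4.2, and collect the bounded magnitudes into one remainder:

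$$b=\omega_1u_1+\dots+\omega_{s-1}u_{s-1}+b^*,\qquad \omega_e\to\infty,\quad \|b^*\|=O(1).$$

Put $\omega_s=1$, and pass to a further subsequence so that the limits in Definition 4.1 exist. Run the descent until step (a) of level 1 has been performed. Up to this point $b^*$ is not used, and the estimates of Lemma 4.4 need only that it is bounded.

Each $u_e$ has opposite entries on paired update rows, so these rows are never removed. The ladders of Lemma 4.4 therefore contain the update rows. (When $V_0=\mathbb R^n$, take the update rows as $J=I_1$; again $U_\lambda=1$.)

If the descent fails at a level $\gamma\succ1$, then the ladder of Lemma 4.4 applies to $b$ and gives $F_{\mathbb Z}(b)=O(T)$, a contradiction. So level 1 is reached, with some state $(I,V_0)$. Lemma 4.4 gives a ladder ending in $V_0$ with $U_\lambda(b,1)=O(T)$. This ladder cannot apply to $b$ for large $\nu$. Consequently, the system

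$$r(x,v)_I\le b_I,\qquad v\in V_0 \tag{8}$$

has an integer solution.

Let $z$ be the sum of the terms of Lemma 4.5 for all blocks and for all active levels above 1. Then $\Delta z(0)\in V_0$, and $r(z(t),\Delta z(t))_I=(b-b^*)_I$ at every step. So $(z(0),\Delta z(0))$ violates (8) by $O(1)$. By (P1) and (P2), there is a bounded pair $(y_0,y_1)$ such that $(z(0)+y_0,\Delta z(0)+y_1)$ is an integer solution of (8). In particular, $y_1\in V_0$ and $r(y_0,y_1)_I\le b^*_I$.

Use $(y_0,y_1)$ to form the term of level 1, continuing it by the fixed linear maps used in Lemma 4.5. By (6), this term gives non-negative slack to the rows of $I$. The estimates for the removed rows are unchanged, since they need only that the pair is bounded. We obtain a run of length $S$ that starts at an integer state. The update maps integer states to integer states, so this is an integer run of length $L_{\mathbb Z}(b)+1$, a contradiction. ∎

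**EXAMPLE 6.4.** For $N\ge0$, consider

$$\textit{while } (0\le x\le N)\ \textit{do } x'=x+2y-a,\ y'=y .$$

Over the rationals $L=\infty$, because $y=a/2$ gives a fixed point. The ladder of height 1 that uses all rows ends in $\{0\}$. It applies over the integers exactly when $a$ is odd, and then gives $O(1+N)$. Indeed, $L_{\mathbb Z}=N+1$ for odd $a$, and $L_{\mathbb Z}=\infty$ for even $a$.

Theorem 6.3 does not extend to all integer *SLC* loops. Zhao et al. [2026, Theorem 6] show that it is undecidable whether such a loop has an integer cycle. After adding the rows $-N\le x_i\le N$, a cycle exists exactly when $L_{\mathbb Z}$ is infinite for some $N$. For an expression such as $F_{\mathbb Z}$, this property is a Presburger sentence, and hence decidable.

## 7 Related Work

Feautrier [1992] used linear ranking functions as schedules for computations over parametric polyhedra. Darte et al. [1991] proved that linear schedules are nearly optimal for uniform dependences, where displacements are constant vectors. Loops (1) and (2) show that this fails for general linear constraints. Alias et al. [2010] derived symbolic bounds by counting the values of a lexicographic ranking function.

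Ben-Amram and Genaim [2014] showed that, for an *SLC* loop, the bounds on the components of such a function can be added instead of multiplied. They later proved a linear bound for multiphase ranking functions [Ben-Amram and Genaim, 2017]. These are upper bounds in terms of the initial state, without a claim of tightness. Our descent borrows from their 2014 algorithm the use of relative interior points to make as many inequalities strict as possible. The displacement representation is from Ben-Amram et al. [2019].

Albert et al. [2011] and Chatterjee et al. [2017] infer upper bounds with logarithms, and the latter also with fractional exponents. Tight bounds are known for other program models. Brázdil et al. [2018] and Zuleger [2020] treat vector addition systems with states. Ben-Amram and Hamilton [2020] obtain tight multivariate polynomial bounds for a language with bounded loops and nondeterministic branching. These models allow multiple paths, but not general linear guards and updates.

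For deterministic loops, Hark et al. [2020] compute polynomial upper bounds for a class of triangular updates. D'Costa et al. [2020] bound the time needed to escape a compact polytope, and Frohn et al. [2026] decide constant runtime for classes of affine loops.

Termination of general *SLC* loops was settled recently. Karimov et al. [2026] proved decidability over the reals and the rationals. Zhao et al. [2026] determined the complexity of termination and of uniform boundedness over the reals, rationals and integers. The latter problem asks whether $L(b)$ is finite for one given $b$, whereas Theorem 4.6 gives the size of $L(b)$ for all $b$.

Several of our tools have precedents. Karimov et al. build infinite runs from Newton sequences, and add runs of different growth rates to satisfy different rows. Rows that can be strict in arbitrarily long homogeneous runs appear in the compactness argument of Zhao et al., who credit the underlying idea to Wang and Tan. Leike and Heizmann [2018] average a bounded infinite run to obtain a fixed point; Lemma 3.4 is a quantitative relative of that argument. Iterated subspaces such as $W(I)$ are classical in the theory of matrix pencils [Wong, 1974], and Lemmas 4.2 and 6.2 are standard arguments.

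## 8 Concluding Remarks

We have determined, up to a constant factor, the worst-case number of iterations of every rational or real *SLC* loop as a function of its symbolic constants. We have done the same for integer affine loops. In both cases finitely many ladders suffice for all values of the constants, and no other method can improve on the best of them by more than a constant factor.

The constant in the lower bound comes from a compactness argument, and we have not computed it. An explicit estimate in terms of the coefficients would be useful, as would the exact leading constants.

Our bounds are worst cases over all initial states that the constraints allow. A precondition can be taken into account through invariants added to the loop. The bound is then tight for the strengthened loop, but it need not be tight for the original precondition.

For a multipath loop, one can apply Theorem 3.6 to the closed convex hull of its paths. This is sound but not tight in general, since two paths can simulate nested loops, whose costs multiply. It remains open which classes of multipath loops, and which nondeterministic integer loops, have computable tight bounds.
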